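# Locally Private Off-Policy Evaluation for Tabular Reinforcement Learning: The Efficiency Bound and the Horizon Exponent 5/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation in a tabular episodic Markov decision process has worst-case mean square error (MSE) of order $\tau H^2/n$, where $\tau$ bounds the marginalized importance weights, and a plug-in estimator attains the Cramér–Rao bound (Yin and Wang, 2020). We determine what is possible when each episode belongs to a user who reveals it only through $\alpha$-locally differentially private messages.

For large $n$, the worst-case MSE is $\tau^2H^{5/2}/(n\alpha^2)$ up to logarithmic factors. Two rounds and one bit per user attain this rate, and no amount of interaction improves it. For each individual MDP we identify the exact asymptotic efficiency bound and evaluate it up to logarithmic factors. The classical bound is the mean of a sum of conditional variances along the logged episode, and privacy adds a moment of logarithmic order of the same sum. With a single round, the minimax MSE is $\Theta(\tau^2H^4S^2A/(n\alpha^2))$, so no fixed way of privatizing visit counts is efficient. The exponent $5/2$ comes from a pathwise, off-policy form of the law of total variance.

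## 1 Introduction

*Off-policy evaluation* (OPE) asks for the value of a target policy, given episodes generated by a different logging policy. In medicine, education and recommendation, an episode is the record of one person. The efficiency theory of OPE assumes that these records are pooled. This paper develops that theory when each person keeps her episode and sends only differentially private messages about it.

**Problem setup.** An episodic Markov decision process (MDP) has $S$ states, $A$ actions, horizon $H$, initial distribution $d_1$ and kernels $P_t(r,s'\mid s,a)$. We take rewards in $\{0,1\}$. Rounding a reward in $[0,1]$ at random changes no value, so our worst-case bounds cover all such rewards. Each of $n$ users holds an independent episode
$$X=(s_1,a_1,r_1,\dots,s_H,a_H,r_H,s_{H+1})$$
generated by an unknown Markov logging policy $\mu$. An analyst wants the value $v^\pi=\mathbb E_\pi[\sum_t r_t]$ of a known Markov policy $\pi$.

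**Existing methods.** Without privacy, marginalized importance sampling (MIS) has MSE of order $H^3/n$ (Xie, Ma and Wang, 2019). Yin and Wang (2020) showed that the model-based plug-in estimator, which they call Tabular-MIS, attains the Cramér–Rao bound of Jiang and Li (2016). By the law of total variance, this bound is of order $H^2/n$. The doubly robust estimator of Kallus and Uehara (2020) attains it too.

Under local privacy, the standard approach in tabular reinforcement learning has each user perturb her visit counts, and then fits a model to the noisy totals (Garcelon et al., 2021; Qiao and Wang, 2023a). The resulting guarantees carry additional polynomial factors in $S$, $A$ and $H$.

**Our goal.** We ask which of these factors are necessary, what replaces the Cramér–Rao bound, and whether the improvement from $H^3$ to $H^2$ survives.

### 1.1 Summary of results

For $\alpha\le1$ and large $n$, the worst-case rates are as follows.

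| Access to the episodes | Minimax MSE |
|---|---|
| Pooled (Yin and Wang, 2020) | $\Theta(\tau H^2/n)$ |
| Private, two or more rounds (Theorem 3.1) | $\widetilde\Theta(\tau^2H^{5/2}/(n\alpha^2))$ |
| Private, one round (Theorem 3.6) | $\Theta(\tau^2H^4S^2A/(n\alpha^2))$ |

The upper bound in the second row holds for all $S$ and $A$, and the lower bound matches it when $S\ge H$. All our bounds in the table have finite-sample forms.

We also go beyond the worst case. Theorem 3.4 gives the exact local asymptotic minimax risk of every instance at every privacy level. Theorem 3.5 expresses it, up to logarithmic factors, through value functions and marginalized weights. Our polynomial-time estimator adapts to this bound up to logarithmic factors and does not need to know $\mu$.

**Key proof ingredients.** Two inequalities drive the results, and both run the logged Markov chain backward as well as forward in time. Lemma 3.3 bounds the weighted conditional variances accumulated along a logged episode by about $\tau^2H^{5/2}$, with high probability. Lemma B.1 shows that no influence function has substantially lighter tails than the classical efficient one.

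### 1.2 Other related work

**Private reinforcement learning.** Balle et al. (2016), Xie, Thomas and Miklau (2019) and Qiao and Wang (2023b) study evaluation and offline learning with a trusted curator, who sees the raw data. Garcelon et al. (2021) and Qiao and Wang (2023a) study online regret under local privacy, with polynomial gaps between their upper bounds and the known lower bound. A recent preprint (arXiv:2612.08804) considers federated offline learning from locally randomized feature statistics. Ziomek et al. (2022) consider one-round communication limits without privacy. We know of no earlier sharp rate or efficiency bound for locally private OPE.

**Locally private estimation.** Duchi, Jordan and Wainwright (2018) developed the minimax theory. Rohde and Steinberger (2020) and Duchi and Ruan (2024) showed that total variation governs the difficulty of estimating a functional. Steinberger (2024) obtained exact efficiency in parametric models by a two-step procedure, and Barnes et al. (2020) bounded the Fisher information of interactive transcripts. Theorem 3.4 adapts these ideas to our model. The main work of this paper is to evaluate the resulting variational bound for MDPs. Separations between one-round and interactive protocols are known for other problems (Kasiviswanathan et al., 2011; Edmonds et al., 2020; Butucea et al., 2023).

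**Probabilistic tools.** The expected total variance bound is standard (Azar et al., 2017; Yin and Wang, 2020). Our pathwise version combines the entropy method of Marton (1986) with a forward–backward argument in the spirit of Lyons and Zheng (1988). Lemma B.1 uses iterated conditional expectations as in Rota (1962).

## 2 Method

### 2.1 Problem description

An *instance* is a triple $M=(d_1,P,\mu)$. Write $d_t^\mu$ and $d_t^\pi$ for the occupancy distributions, and $V_t$ and $Q_t$ for the value functions of $\pi$, with $V_{H+1}=0$. Unmarked probabilities and norms refer to the logged episode. The letters $c$ and $C$ denote positive universal constants.

**Assumption 2.1 (Bounded weights).** For all $t,s,a$, we have $d_t^\pi(s,a)\le\tau\,d_t^\mu(s,a)$.

**Assumption 2.2 (Sufficient exploration).** For some $0<d_m\le 1/(SA)$, every $d_t^\mu(s,a)$ is either $0$ or at least $d_m$.

Let $\mathcal M(\tau,d_m)$ be the class of such instances, and put $w_t(s,a)=d_t^\pi(s,a)/d_t^\mu(s,a)$.

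**Private protocols.** The analyst repeatedly chooses a user, who sends a message that depends on her episode, her own coins and the transcript so far. Users may be chosen many times. Public coins are part of the transcript $Z$, which we take to range over a finite set.

The protocol is *$\alpha$-private* if changing one episode changes the probability of any transcript by a factor of at most $e^\alpha$. It has *one round* if each user sends one message through a channel that depends only on the public coins. A *private release* of $X$ is a real random variable $Y$, with finitely many values, such that $\mathbb P(Y=y\mid X=x)\le e^\alpha\,\mathbb P(Y=y\mid X=x')$ for all $y,x,x'$.

**The efficient score.** Let $e_t=(s_t,a_t,r_t,s_{t+1})$ for $0\le t\le H$, where $s_0,a_0,r_0$ are constants. Define
$$\psi_0=V_1(s_1)-v^\pi,\qquad \psi_t=w_t(s_t,a_t)\big(r_t+V_{t+1}(s_{t+1})-Q_t(s_t,a_t)\big),\qquad \psi=\sum_{t=0}^H\psi_t. \tag{1}$$
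The $\psi_t$ are martingale differences. Their predictable variation and largest size are
$$W=\sum_{t=0}^H\mathbb E[\psi_t^2\mid s_t],\qquad J=\max_t\|\psi_t\|_\infty\le\tau H .$$
The classical Cramér–Rao bound is $\mathbb E\psi^2=\mathbb EW\le\tau H^2$.

An *influence function* is a function $\phi(X)$ such that $\mathbb E\phi=0$ and
$$\mathbb E[\phi\mid e_t]-\mathbb E[\phi\mid s_t]=\psi_t\qquad(0\le t\le H). \tag{2}$$
The score $\psi$ is the one with least variance. With $\operatorname{osc}\phi=\max\phi-\min\phi$ taken over the support of $X$, let
$$B(M)=\min\{\operatorname{osc}\phi:\ \phi\text{ is an influence function}\}.$$

### 2.2 Private-MIS estimator

For $u\in[-1,1]$, let $\mathrm{RR}(u)$ take the values $\pm\coth(\alpha/2)$ and have mean $u$. This is randomized response (Warner, 1965), and it is $\alpha$-private. Let $[u]_b$ denote the projection of $u$ onto $[-b,b]$.

Let $\mathbf 1_X\in\{0,1\}^{2HS^2A}$ mark the pairs $(t,e_t)$ for $1\le t\le H$. Each user has an independent public vector $\zeta$ of uniform signs. Her *sketch* is
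$$\gamma^{-1}\,\mathrm{RR}\big(\operatorname{sign}\langle\zeta,\mathbf 1_X\rangle\big)\,\zeta,\qquad \gamma=\mathbb E|\zeta_1+\dots+\zeta_H|/H,$$
with $\operatorname{sign}0=0$. It is an unbiased estimate of $\mathbf 1_X$ and costs one bit. Similar reports appear in Bassily and Smith (2015) and Duchi et al. (2018).

Take $n$ even and put $\ell=\log(3n\tau H/d_m)$.

**Algorithm 1 (Private-MIS).**

1. Half of the users send sketches. Average them and replace negative entries by zero, obtaining estimates $\hat q_t(e)$ of $\mathbb P(e_t=e)$.
2. Sum and normalize these to obtain $\hat d_t^\mu$, $\hat P_t$ and $\hat d_1$, resolving zero denominators arbitrarily. Compute $\hat V$, $\hat Q$, $\hat d^\pi$ and the value $\hat v_0$ in the fitted MDP. Set $\hat w=\min\{\tau,\hat d^\pi/\hat d^\mu\}$, and broadcast the function $\hat\psi$ obtained by substituting these estimates in (1).
3. Let $b_{-1}=0$ and $b_j=2^j/n$, stopping at the first $j$ with $b_j\ge2\tau H^2$. Split the remaining users evenly among the levels $j$. A user at level $j$ computes $\chi_j=[\hat\psi(X)]_{b_j}-[\hat\psi(X)]_{b_{j-1}}$ and sends $b_j\,\mathrm{RR}(\chi_j/b_j)$.
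4. Let $\bar y_j$ be the mean at level $j$, and let $\lambda=C\ell/\sqrt{n\alpha^2}$. Output the projection onto $[0,H]$ of
$$\hat v_0+\sum_j\operatorname{sign}(\bar y_j)\,\big(|\bar y_j|-\lambda b_j\big)_+ .$$

The pilot $\hat v_0$ is Tabular-MIS on private counts, and the second round estimates its error. Thresholding removes the levels that contain only noise.

## 3 Main Results

Write
$$\mathrm{Rem}=\frac{C H^8S^4\ell^3}{d_m^4\,(n\alpha^2)^2}$$
for a second-order term, which we have not optimized.

**Theorem 3.1.** Let $\alpha\le1$.

(a) Algorithm 1 is $\alpha$-private and runs in polynomial time. For every $M\in\mathcal M(\tau,d_m)$,
$$\mathbb E(\hat v-v^\pi)^2\le\frac{C}{n\alpha^2}\min\Big\{\ell^{7/2}\,\tau^2H^{5/2},\ \ \ell^5B(M)^2\Big\}+\mathrm{Rem}.$$

(b) Let $S,H\ge8$, $A\ge2$, $\tau\ge12$ and $d_m\le1/(\tau SA)$. There is a target policy such that every estimator based on any $\alpha$-private protocol satisfies
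$$\sup_{M\in\mathcal M(\tau,d_m)}\mathbb E(\hat v-v^\pi)^2\ge c\min\Big\{H^2,\ \frac{\tau^2H^2\sqrt{\min\{S,H\}}}{n\alpha^2}\Big\}.$$
This holds even if $\mu$ is known.

**Remark 3.2 (Why the exponent changes).** The noise in a private report scales with the range of the reported quantity. The law of total variance controls only the mean of $W$. Bounding each term of $W$ separately gives $W\lesssim\tau^2H^3$, and hence an $H^3$ rate. The correct pathwise bound lies between the two.

**Lemma 3.3 (Pathwise law of total variance).** Under Assumption 2.1, for all $x\ge1$,
$$\mathbb P\big(W>\tau^2H^{5/2}\sqrt x\big)\le e^{-x}.$$

This lemma involves neither privacy nor the sizes of the state and action spaces.

### 3.1 The private Cramér–Rao bound

For any $\alpha>0$, define
$$\sigma_\alpha^2(M)=\inf\big\{\mathbb EY^2:\ Y\text{ is a private release and }\mathbb E[Y\mid X]\text{ is an influence function}\big\}.$$
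Fix an instance satisfying Assumption 2.1, and let $\Theta$ be the family of instances whose episode law has the same support.

**Theorem 3.4 (Exact efficiency).** The function $\sigma_\alpha^2$ is continuous on $\Theta$.

(a) For every $M\in\Theta$, every neighborhood $\mathcal U$ of $M$, and every sequence of $\alpha$-private protocols and estimators,
$$\liminf_{n\to\infty}\ \sup_{M'\in\mathcal U}\ n\,\mathbb E_{M'}\big(\hat v-v^\pi(M')\big)^2\ge\sigma_\alpha^2(M).$$

(b) There is a sequence of two-round $\alpha$-private protocols with $n\,\mathbb E_M(\hat v-v^\pi)^2\le\sigma_\alpha^2(M)+o(1)$, uniformly on compact subsets of $\Theta$.

The definition of $\sigma_\alpha^2$ optimizes over channels on exponentially many episodes. The next theorem evaluates it.

**Theorem 3.5 (The bound at every instance).** Let $M\in\mathcal M(\tau,d_m)$, and put
$$p=\log\frac{3(H+1)^2}{d_m},\qquad \Gamma=\|W\|_p+J^2,\qquad \kappa_\alpha=\frac{e^\alpha}{(e^\alpha-1)^2}.$$
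Then $c\,\Gamma/p^2\le B^2\le Cp^2\,\Gamma$. For every $\alpha>0$,
$$c\Big(\mathbb EW+\frac{\kappa_\alpha\Gamma}{p^2}\Big)\le\sigma_\alpha^2\le C\big(\mathbb EW+p^2\kappa_\alpha\Gamma\big).$$
Moreover, $\sigma_\alpha^2\to\mathbb EW$ as $\alpha\to\infty$, and $\alpha^2\sigma_\alpha^2\to B^2$ as $\alpha\to0$.

The first limit is the bound attained by Yin and Wang (2020). The proof also gives $B^2/\alpha^2\le4\sigma_\alpha^2$ for $\alpha\le1$. Hence the leading term in Theorem 3.1(a) is within $C\ell^5$ of the efficiency bound on every instance.

### 3.2 The cost of a single round

**Theorem 3.6.** Let $\alpha\le1$. There is a one-round $\alpha$-private protocol whose MSE on $\mathcal M(\tau,d_m)$ is at most
$$\frac{C\tau^2H^4S^2A}{n\alpha^2}+\mathrm{Rem}.$$
Conversely, for parameters as in Theorem 3.1(b), there is a target policy such that every estimator based on a one-round $\alpha$-private protocol satisfies
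$$\sup_{M\in\mathcal M(\tau,d_m)}\mathbb E(\hat v-v^\pi)^2\ge c\min\Big\{H^2,\ \frac{\tau^2H^4S^2A}{n\alpha^2}\Big\}.$$

Here $\mu$ is unknown, as in the problem setup.

### 3.3 Some interpretations

**Broadcasting a fitted model matters.** With pooled data, the plug-in estimator is efficient without a doubly robust correction. Under local privacy, any estimator built from a fixed randomizer loses a factor of $H^{3/2}S^2A$ in the worst case, up to logarithms. To avoid this loss, what users report must depend on what has already been learned.

**Several episodes per user.** The extra factor $\tau\sqrt H$ disappears once each user holds that many episodes.

**Corollary 3.7.** Let $\alpha\le1$. Suppose each user holds $k$ independent episodes, and privacy protects all of them together. A two-round protocol has MSE at most
$$\frac{C\ell^6}{n\alpha^2}\Big(\frac{\tau H^2}{k}+\frac{\tau^2H^{5/2}}{k^2}\Big)+\mathrm{Rem},$$
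where now $\ell=\log(3nk\tau H/d_m)$. For parameters as in Theorem 3.1(b) with $S\ge H$, every protocol has worst-case MSE at least
$$c\min\Big\{H^2,\ \frac1{n\alpha^2}\Big(\frac{\tau H^2}{k}+\frac{\tau^2H^{5/2}}{k^2}\Big)\Big\}.$$

## 4 An Example

The following MDP proves Theorem 3.1(b) and explains the square root.

**The gate.** At time 1 the process is in a fixed state $\bot$. Action 1 leads into a gadget. Action 2 keeps the process at $\bot$ forever, with zero reward. The target takes action 1, and the logger takes it with probability $6/\tau$. At later visits to $\bot$, and during the final reward phase, both policies take one fixed action.

**The conveyor belt.** Let $T=\lfloor\min\{S,H\}/4\rfloor$ and $|\theta|\le1/2$. A state of the gadget consists of a position $x\in\mathbb Z_T$ and a ticket $y\in\{\pm1\}$, initially uniform. For $T$ steps, the action $a\in\{\pm1\}$ moves $x$ to $x+a$. A step taken from $x=0$ redraws the ticket with mean $\theta$, and all other steps keep it. The state then freezes and pays $(1+y)/2$ in each of the remaining $H_0=H-T-1\ge H/2$ steps.

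The target always moves right. It redraws its ticket exactly once, so $v^\pi=H_0(1+\theta)/2$.

The logger moves left or right with equal probability. Its position is uniform at every time, so it covers the target, and it also redraws once on average. However, its draws are concentrated in few episodes. About a $T^{-1/2}$ fraction of those entering the belt ever reach $0$, and these make about $\sqrt T$ draws each.

With pooled data, only the total number of draws matters. Under local privacy, the few informative users are masked by noise from all the others. This costs a factor of $\sqrt T$ in MSE.

## 5 Discussion

**Robustness.** Up to a factor of two, $B$ is the least gross-error sensitivity (Hampel, 1974) of any influence function. Lemmas B.2 and B.3 give $B\le C\tau H^{5/4}p^{3/4}$, and the belt has $B\ge c\tau H^{5/4}$ when $S\ge H$. So the same exponent describes how much one episode must be able to move a regular, asymptotically linear OPE estimator.

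**Open problems.** We have not determined the optimal logarithmic factors, or the smallest $n$ at which the leading term dominates. The interactive worst-case rate for $S<H$ is also open, although Theorem 3.5 applies to each such instance. Finally, both key inequalities use the Markov property of the logger, so history-dependent logging needs a separate analysis.

## 6 Conclusion

Locally private OPE is governed by the upper tail of the same random variable whose mean is the classical Cramér–Rao bound. This yields an efficiency bound for every instance and the worst-case horizon exponent $5/2$. Two rounds attain the bound, while one round costs polynomial factors in the size of the model.

---

# Appendix

## A Concentration inequalities and other technical lemmas

**Lemma A.1 (Freedman, 1975).** Let a martingale start at $0$, have increments bounded by $J$ in absolute value, and have total predictable variation $W$. For $\omega,x>0$, the probability that $W\le\omega$ and the martingale ever exceeds $\sqrt{2\omega x}+2Jx$ in absolute value is at most $2e^{-x}$.

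**Lemma A.2 (van Trees; Gill and Levit, 1995).** For each $\delta>0$ there is a prior on $[-\delta,\delta]$ with the following property. For any smooth family of laws on a finite set with fixed support and Fisher information $I(\theta)$, any smooth $v(\theta)$ and any estimator,
$$\int\mathbb E_\theta(\hat v-v(\theta))^2\ \ge\ \frac{(\int v')^2}{\int I+10/\delta^2}.$$
All integrals are against the prior.

**Lemma A.3 (Information in a transcript).** Consider a smooth one-parameter family of episode laws with fixed support and score $g$. The transcript of an $\alpha$-private protocol has Fisher information
$$I_n=\sum_{i=1}^n\mathbb EY_i^2,\qquad Y_i=\mathbb E[g(X_i)\mid Z].$$
Each $Y_i$ is a private release of $X_i$, and $|Y_i|\le(e^\alpha-1)\,\mathbb E|g|$.

*Proof.* Grouping messages by sender gives $\mathbb P(z\mid x_1,\dots,x_n)=\prod_iq_i(z,x_i)$, as in Braverman et al. (2016). So the $X_i$ are independent given $Z$. The score of $Z$ is $\sum_iY_i$, and for $i\ne j$ we have $\mathbb E[Y_iY_j]=\mathbb E[g(X_i)g(X_j)]=0$. This proves the formula.

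Treating the other episodes as internal randomness shows that $Y_i$ is a private release. For a transcript of positive probability, privacy lets us write $q_i(z,x)=m\,(1+(e^\alpha-1)f(x))$ with $m>0$ and $0\le f\le1$. Since $\mathbb Eg=0$,
$$|Y_i|=\frac{|\mathbb E[q_i(z,X)g(X)]|}{\mathbb E\,q_i(z,X)}\le(e^\alpha-1)\,|\mathbb E[fg]|\le(e^\alpha-1)\,\mathbb E|g|.\qquad\blacksquare$$

**Lemma A.4 (Releasing one number).** Let $\mathbb E\phi=0$ and $D=\operatorname{osc}\phi$. Let $\sigma^2$ be the infimum of $\mathbb EY^2$ over private releases with $\mathbb E[Y\mid X]=\phi$. Then
$$\frac{D^2}{(e^\alpha-1)^2}\le\sigma^2\le\frac{D^2}4\coth^2\frac\alpha2,\qquad c\,(\mathbb E\phi^2+\kappa_\alpha D^2)\le\sigma^2\le C(\mathbb E\phi^2+\kappa_\alpha D^2).$$
Also, $\sigma^2\to\mathbb E\phi^2$ as $\alpha\to\infty$.

*Proof.* Privacy gives $|\mathbb P(y\mid x)-\mathbb P(y\mid x')|\le(e^\alpha-1)\mathbb P(y)$, so $D\le(e^\alpha-1)\mathbb E|Y|$. It also gives $\phi(x)^2\le e^\alpha\mathbb EY^2$, so $D^2\le4e^\alpha\mathbb EY^2$. Use the first bound when $e^\alpha\le3$ and the second otherwise, to get $\mathbb EY^2\ge\kappa_\alpha D^2/9$. Jensen's inequality gives $\mathbb EY^2\ge\mathbb E\phi^2$.

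Let $m$ be the midpoint of the range of $\phi$. The release $m+\frac D2\mathrm{RR}(2(\phi-m)/D)$ has mean zero and variance at most $\frac{D^2}{4}\coth^2(\alpha/2)$. This proves the first upper bound, and the second for $\alpha\le1$.

Next, let $\tilde\phi$ take values in a finite set $G=-G$. Draw $y\in G$ with probability proportional to $e^{\alpha\mathbf 1\{y=\tilde\phi\}}$, and release $Y=\beta y$, where $\beta=1+|G|/(e^\alpha-1)$. This release is private and unbiased, and
$$\mathbb EY^2=\beta\Big(\mathbb E\tilde\phi^2+\frac{\sum_{y\in G}y^2}{e^\alpha-1}\Big).$$
Taking $\tilde\phi=\phi$ with a fixed $G$ proves the limit.

For $\alpha\ge1$, take $G=\{\pm2^{-j}D:0\le j\le\lceil\alpha\rceil\}$, and let $\tilde\phi$ be the unbiased rounding of $\phi$ to the adjacent points of $G$. Then $\tilde\phi^2\le4\phi^2+4^{-\alpha}D^2$, $\beta\le C$ and $\sum_Gy^2\le3D^2$. Since $e^{-\alpha}\le\kappa_\alpha$, the second upper bound follows. ∎

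## B Proof of the main theorem

### B.1 Tails of the efficient score

**Proof of Lemma 3.3.** Define
$$\nu_t(s,a)=\operatorname{Var}[r_t+V_{t+1}(s_{t+1})\mid s_t=s,a_t=a],\qquad \Sigma_t(s)=\operatorname{Var}_\pi\Big[\sum_{u\ge t}r_u\,\Big|\,s_t=s\Big].$$
Then $0\le\Sigma_t\le H^2/4$ and $\Sigma_{H+1}=0$. By the law of total variance,
$$\mathbb E_\pi[\nu_t(s_t,a_t)\mid s_t]\le\Sigma_t(s_t)-\mathbb E_\pi[\Sigma_{t+1}(s_{t+1})\mid s_t].$$
For $t\ge1$, Assumption 2.1 gives $d_t^\mu(s)\,\mathbb E[\psi_t^2\mid s_t=s]\le\tau\sum_ad_t^\pi(s,a)\nu_t(s,a)$.

Fix an event $E$ of positive probability, and put $f_t(s)=\mathbb P(s_t=s\mid E)/d_t^\mu(s)$. Abbreviate $f_t(s_t)$ and $\Sigma_t(s_t)$ to $f_t$ and $\Sigma_t$. The preceding inequalities and summation by parts give
$$\begin{aligned}
\mathbb E[W\mid E]&\le\frac{H^2}4+\tau\sum_{t=1}^H\mathbb E_\pi\big[f_t(\Sigma_t-\Sigma_{t+1})\big]\\
&=\frac{H^2}4+\tau\,\mathbb E_\pi[f_1\Sigma_1]+\tau\sum_{t=1}^{H-1}\mathbb E_\pi\big[(f_{t+1}-f_t)\Sigma_{t+1}\big].
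\end{aligned}$$
We have $\mathbb E_\pi f_1=1$. Also, the law of $(s_t,s_{t+1})$ under $\pi$ is at most $\tau$ times its law under $\mu$. Therefore
$$\mathbb E[W\mid E]\le\frac{H^2}4\Big(1+\tau+\tau^2\sum_{t=1}^{H-1}\mathbb E(f_{t+1}-f_t)_+\Big). \tag{3}$$

Let $m_t$ be the law of $(s_t,s_{t+1})$ given $E$. Define two more probability measures on pairs:
$$m_t^\to(s,s')=f_t(s)\,\mathbb P(s_t=s,s_{t+1}=s'),\qquad m_t^\gets(s,s')=f_{t+1}(s')\,\mathbb P(s_t=s,s_{t+1}=s').$$
The $t$-th summand in (3) equals $\mathrm{TV}(m_t^\to,m_t^\gets)$.

The logged states form a Markov chain. By convexity of relative entropy,
$$\mathrm{KL}(m_t\|m_t^\to)\le\mathbb E\Big[\mathrm{KL}\big(\mathbb P(s_{t+1}\in\cdot\mid s_1,\dots,s_t,E)\,\big\|\,\mathbb P(s_{t+1}\in\cdot\mid s_t)\big)\,\Big|\,E\Big].$$
By the chain rule, these terms sum to at most $\mathrm{KL}(\mathbb P(\cdot\mid E)\|\mathbb P)=\log(1/\mathbb P(E))$. The reversed state sequence is also Markov, so the same bound holds for $\sum_t\mathrm{KL}(m_t\|m_t^\gets)$. The triangle inequality, Pinsker's inequality and Cauchy–Schwarz now give
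$$\sum_t\mathrm{TV}(m_t^\to,m_t^\gets)\le\sqrt{2H\log(1/\mathbb P(E))}.$$

If $\mathbb P(E)\ge e^{-x}$ with $x\ge1$, then (3) yields $\mathbb E[W\mid E]\le\tau^2H^{5/2}\sqrt x$. This is impossible for $E=\{W>\tau^2H^{5/2}\sqrt x\}$. ∎

**Lemma B.1.** We have $J\le B$, and $\|W\|_x\le x^2B^2/4$ for every $x>1$.

*Proof.* Let $\phi$ be an influence function with oscillation $B$. Equation (2) gives $J\le B$.

Put $\mathcal F_t=\sigma(e_0,\dots,e_{t-1})$ and $\mathcal G_t=\sigma(e_t,\dots,e_H)$. Both contain $s_t$, and they are independent given $s_t$. Let $\Delta_t=\mathbb E[\phi\mid\mathcal F_{t+1}]-\mathbb E[\phi\mid\mathcal F_t]$. Then
$$\mathbb E[\Delta_t\mid e_t]=\mathbb E[\phi\mid e_t]-\mathbb E[\phi\mid s_t]=\psi_t,$$
so $\mathbb E[\psi_t^2\mid s_t]\le\mathbb E[\Delta_t^2\mid s_t]$.

For a random variable $F\ge0$, let $f_t=\mathbb E[F\mid s_t]$ and $f_t^*=\max_{u\le t}f_u$, with $f_{-1}^*=0$. The variable $f_t^*$ is $\mathcal F_t$-measurable. Hence
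$$\mathbb E[FW]\le\sum_t\mathbb E[f_t^*\Delta_t^2]=\sum_u\mathbb E\big[(f_u^*-f_{u-1}^*)\operatorname{Var}(\phi\mid\mathcal F_u)\big]\le\frac{B^2}4\,\mathbb Ef_H^*.$$

Let $F^*=\max_t\mathbb E[F\mid\mathcal F_t]$. Conditional independence gives
$$f_t=\mathbb E\big[\mathbb E[F\mid\mathcal F_t]\,\big|\,\mathcal G_t\big]\le\mathbb E[F^*\mid\mathcal G_t].$$
Let $x'=x/(x-1)$. Doob's maximal inequality in $L^{x'}$ has constant $x$. Apply it to the decreasing filtration $\mathcal G_t$ and then to the increasing filtration $\mathcal F_t$, to get $\mathbb Ef_H^*\le x^2\|F\|_{x'}$. Taking the supremum over $\|F\|_{x'}\le1$ finishes the proof. ∎

**Lemma B.2.** Let $\psi^*=\max_t|\sum_{u\le t}\psi_u|$ and $x>1$. Then $\mathbb P(\psi^*>b)\le3e^{-x}$ for each of the choices
$$b=\sqrt{2ex\|W\|_x}+2Jx,\qquad b=4x^{3/2}B,\qquad b=4\tau H^{5/4}x^{3/4}.$$

*Proof.* Markov's inequality gives $\mathbb P(W>e\|W\|_x)\le e^{-x}$, so Lemma A.1 proves the first case. The second follows from the first and Lemma B.1.

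For the third, Lemmas 3.3 and A.1 give the threshold $\sqrt2\,\tau H^{5/4}x^{3/4}+2\tau Hx$. This is at most the stated one if $x\le H$. If $x>H$, use the sure bound $\psi^*\le2\tau H^2$. ∎

Define
$$\Pi\phi=\sum_{t=0}^H\big(\mathbb E[\phi\mid e_t]-\mathbb E[\phi\mid s_t]\big).$$
This is the orthogonal projection onto
$$\mathcal T=\Big\{\sum_tg_t(e_t):\ \mathbb E[g_t\mid s_t]=0\Big\},$$
because the summands for different $t$ are orthogonal. Condition (2) says exactly that $\Pi\phi=\psi$.

**Lemma B.3.** Suppose $\mathbb P(\psi^*>b)\le d_m/(H+1)^2$. Then some influence function $\phi$ satisfies $\operatorname{osc}\phi\le6b+10J$ and $\mathbb E\phi^2\le2\,\mathbb EW$.

*Proof.* Let $\rho=\psi-[\psi]_{3b+J}$, so that $|\rho|\le|\psi|\le(H+1)J$. Fix $t$. If $\rho\ne0$, then $|\sum_{u<t}\psi_u|>b$ or $|\sum_{u>t}\psi_u|>2b$. Each of these events implies $\psi^*>b$.

Given $e_t$, the probability of the first event depends only on $s_t$. That of the second depends only on $s_{t+1}$, and the second event is empty when $t=H$. Every visited state at a time up to $H$ has probability at least $d_m$. So each conditional probability is at most $(H+1)^{-2}$. It follows that $\mathbb E[|\rho|\mid e_t]\le2J/(H+1)$, and hence $|\Pi\rho|\le4J$.

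Set
$$\phi=[\psi]_{3b+J}+\Pi\rho+\mathbb E\rho=\psi-(\rho-\mathbb E\rho-\Pi\rho).$$
The first expression gives the bound on the oscillation. In the second, the term in parentheses is orthogonal to $\mathcal T$ and to the constants. So $\phi$ is an influence function, and $\mathbb E\phi^2\le\mathbb E\psi^2+\mathbb E\rho^2\le2\,\mathbb EW$. ∎

### B.2 Proof of Theorem 3.1(a)

Each user sends one randomized response, so the protocol is private. The analyst needs only averaging and dynamic programming.

**The sketches.** By symmetry, $\mathbb E[\zeta\operatorname{sign}\langle\zeta,\mathbf 1_X\rangle\mid X]=\gamma\mathbf 1_X$, so sketches are unbiased. Khintchine's inequality gives $\gamma\ge(3H)^{-1/2}$, and $\coth(\alpha/2)\le3/\alpha$. Thus every sketch equals $\pm\zeta$ times a constant that is at most $6\sqrt H/\alpha$.

By Hoeffding's inequality, with probability at least $1-n^{-2}$ every $\hat q_t(e)$ has error at most $\eta_0=C\sqrt{H\ell/(n\alpha^2)}$. Condition on a first round with this property, and put $\eta=2S\eta_0/d_m$. If $\eta>1/2$, or if $n$ is less than four times the number of levels, then $\mathrm{Rem}\ge H^2$ and there is nothing to prove. Assume neither holds.

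**The pilot.** At every pair with $d_t^\mu(s,a)>0$,
$$|\hat d_t^\mu(s,a)/d_t^\mu(s,a)-1|\le\eta,\qquad\|\hat P_t(\cdot\mid s,a)-P_t(\cdot\mid s,a)\|_1\le2\eta.$$
Also $\|\hat d_1-d_1\|_1\le2\eta$, because $SA\le1/d_m$. The target visits only such pairs, so induction on $t$ gives $\|\hat d_t^\pi-d_t^\pi\|_1\le2\eta t$. At these pairs, $d^\mu_t|\hat w_t-w_t|\le2|\hat d_t^\pi-d_t^\pi|+2\eta\, d_t^\pi$. Consequently,
$$\mathbb E|\hat w_t-w_t|\le6\eta H,\qquad\|\hat w_t-w_t\|_\infty\le6\eta H/d_m. \tag{4}$$

Let $\beta_t(s,a)=\mathbb E[r_t+\hat V_{t+1}(s_{t+1})\mid s,a]-\hat Q_t(s,a)$. Then $\|\beta_t\|_\infty\le2\eta H$. Telescoping along the target policy gives
$$v^\pi=\mathbb E\hat V_1(s_1)+\sum_t\mathbb E[w_t\beta_t].$$
It also gives $|\hat V_t-V_t|\le2\eta H^2$ and $|\hat Q_t-Q_t|\le2\eta H^2$ wherever the target has positive occupancy. Combining these facts with (4) and $w_t\le1/d_m$,
$$|\hat v_0+\mathbb E\hat\psi-v^\pi|=\Big|\sum_t\mathbb E[(\hat w_t-w_t)\beta_t]\Big|\le12\eta^2H^3,\qquad\|\hat\psi-\psi\|_\infty\le\frac{C\eta H^3}{d_m}. \tag{5}$$
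For the second bound, write $\hat\psi_t-\psi_t$ as $\hat w_t-w_t$ times the fitted temporal difference, plus $w_t$ times the error in that difference.

**The second round.** Since $|\hat\psi|\le2\tau H^2$, we have $\sum_j\chi_j=\hat\psi$. There are at most $C\ell$ levels. By Hoeffding's inequality, with probability at least $1-n^{-2}$ we have $|\bar y_j-\mathbb E\chi_j|\le\lambda b_j$ for all $j$. On this event, the thresholded mean at level $j$ has error at most $\min\{2\lambda b_j,|\mathbb E\chi_j|\}$.

Fix $b\ge1/n$. Use the first bound for levels with $b_j<2b$, and the second for the others. All the $\chi_j$ have the sign of $\hat\psi$, so the total error in estimating $\mathbb E\hat\psi$ is at most
$$8\lambda b+\mathbb E(|\hat\psi|-b)_+\le8\lambda b+2\tau H^2\,\mathbb P(|\hat\psi|>b). \tag{6}$$
Choose
$$b=b^*+\|\hat\psi-\psi\|_\infty+1/n,\qquad b^*=4\min\{\ell^{3/2}B,\ \tau H^{5/4}\ell^{3/4}\}.$$
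By Lemma B.2, the last term in (6) is at most $2H/n$. Together with (5), this gives
$$|\hat v-v^\pi|\le8\lambda b^*+C\Big(\frac{\lambda\eta H^3}{d_m}+\eta^2H^3+\frac{H+\lambda}n\Big).$$
Square this and substitute $\lambda$ and $\eta$. The first term gives the leading term of the theorem. The others, together with the contribution $2H^2/n^2$ of the two failure events, are at most $\mathrm{Rem}$. ∎

### B.3 Proof of Theorem 3.1(b)

Use the MDP of Section 4. Given entry into the belt, the position is uniform under both policies, and the ticket has conditional mean in $[-1/2,1/2]$. So the weights are at most $(\tau/6)\cdot3\cdot2=\tau$, and the positive occupancies are at least $6/(8\tau T)\ge d_m$. The logger does not depend on $\theta$.

Let $L$ be the number of redraws in a logged episode that enters the belt. Then $\mathbb EL=1$. The start is uniform, so $\mathbb P(L>0)$ is at most $1/T$ times the expected number of points visited by a $T$-step simple random walk. By Doob's inequality this number is at most $1+4\sqrt T$. Cauchy–Schwarz gives
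$$\big(\mathbb E\sqrt L\big)^2\le\mathbb EL\cdot\mathbb P(L>0)\le5/\sqrt T.$$

The score $g$ is the sum of $y/(1+\theta y)$ over the redraws. Given the positions, these terms are independent and centered, with variance at most $4/3$. Accounting for the gate,
$$(\mathbb E|g|)^2\le\frac{C}{\tau^2\sqrt T},\qquad\mathbb Eg^2\le\frac8\tau. \tag{7}$$
Lemma A.3 gives $I_n\le Cn\alpha^2/(\tau^2\sqrt T)$. Since $dv^\pi/d\theta=H_0/2\ge H/4$, Lemma A.2 with $\delta=1/2$ proves the claim. ∎

For use in Section 5, note that every influence function satisfies $dv^\pi/d\theta=\mathbb E[\phi g]\le\operatorname{osc}\phi\cdot\mathbb E|g|$, by (8) below. Hence $B\ge c\tau HT^{1/4}$.

### B.4 Proof of Corollary 3.7

In the first round, each user sketches one episode. In the second, she replaces $\hat\psi$ by its average over her $k$ episodes. The bounds (5) still hold for the averages.

By Lemma B.2, all $k$ values of $\psi$ equal $[\psi]_{b^*}$, except with probability $3ke^{-\ell}$. The clipped variable has mean at most $2H/n$ in absolute value and second moment at most $\tau H^2$. By Bernstein's inequality, the average of $\psi$ is therefore at most
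$$C\Big(\sqrt{\ell\tau H^2/k}+\ell b^*/k+H/n\Big)$$
in absolute value, except with probability $5ke^{-\ell}$. Using this threshold in place of $b^*$ in (6) proves the upper bound.

For the lower bound, use the belt again. One user's score is a sum of $k$ independent copies of $g$. Its squared $L^1$ norm is at most $\min\{k^2(\mathbb E|g|)^2,\ k\,\mathbb Eg^2\}$. Apply (7) and Lemmas A.3 and A.2, with a user's $k$ episodes in place of $X$. ∎

## C Proofs for the private Cramér–Rao bound

### C.1 Proof of Theorem 3.4

Parametrize $\Theta$ by the free entries $\vartheta$ of $d_1$ and of the kernels $\mu_t(a\mid s)P_t(r,s'\mid s,a)$ at visited states. Then $\Theta$ is open and convex, and $v(\vartheta)=v^\pi$ is smooth. The coordinates of the score vector $G_\vartheta$ form a basis of $\mathcal T$.

Along a path with score $g=\sum_tg_t$, the derivative of $P_t$ is $P_t\,(g_t-\mathbb E[g_t\mid s_t,a_t])$. Differentiating the Bellman equations gives
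$$v'=\sum_t\mathbb E[\psi_tg_t]=\mathbb E[\psi g]. \tag{8}$$
So a centered $\phi$ is an influence function exactly when $\mathbb E[\phi\,G_\vartheta]=\nabla v(\vartheta)$.

**A norm.** For a vector $b$, define
$$\|b\|_\vartheta=\inf\big\{(\mathbb E_\vartheta Y^2)^{1/2}:\ Y\text{ is a private release and }\mathbb E_\vartheta[YG_\vartheta]=b\big\}.$$
Centering $Y$ preserves the constraint, so $\sigma_\alpha=\|\nabla v\|_\vartheta$.

This function is absolutely homogeneous. It satisfies the triangle inequality: release $Y_1/\beta$ with probability $\beta$ and $Y_2/(1-\beta)$ otherwise, and optimize $\beta$. It is comparable to the Euclidean norm, uniformly on compact subsets of $\Theta$. The lower comparison is Cauchy–Schwarz. The upper comparison follows by applying Lemma A.4 to a suitable linear combination of the coordinates of $G_\vartheta$.

Let $\vartheta$ and $\vartheta'$ lie in a compact set, at distance $\delta$. Their episode probabilities have ratio $1+O(\delta)$, and their scores differ by $O(\delta)$. So passing from $\vartheta$ to $\vartheta'$ multiplies the $L^2$ norm of any release by $1+O(\delta)$, and changes $\mathbb E[YG]$ by $O(\delta\|Y\|_2)$. The triangle inequality then gives
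$$\|b\|_{\vartheta'}\le(1+O(\delta))\,\|b\|_\vartheta. \tag{9}$$
This proves continuity.

**Part (a).** Assume $\sigma_\alpha(\vartheta)>0$. By duality of norms, there is a vector $u$ with $u\cdot\nabla v(\vartheta)=\sigma_\alpha(\vartheta)$ and $u\cdot b\le\|b\|_\vartheta$ for all $b$. Consider the submodel $\vartheta+\theta u$ with $|\theta|\le\delta$, where $\delta$ is small enough that it lies in $\mathcal U$.

At each point of this submodel, the releases $Y_i$ of Lemma A.3 satisfy
$$\mathbb EY_i^2=u\cdot\mathbb E[Y_i\,G(X_i)]\le(1+O(\delta))\,\|Y_i\|_2$$
by (9). Hence $I_n\le n(1+O(\delta))$, while $v'=\sigma_\alpha(\vartheta)+O(\delta)$. Apply Lemma A.2, let $n\to\infty$, and then let $\delta\to0$.

**Part (b).** The first $\lceil n^{2/3}\rceil$ users apply randomized response on the finite set of episodes. This gives bounded unbiased estimates of the episode law, of which $\vartheta$ is a smooth function. By Hoeffding's inequality we obtain $\hat\vartheta\in\Theta$ with $|\hat\vartheta-\vartheta|\le n^{-0.3}$, except with probability $o(1/n)$. If the estimate is undefined or falls outside $\Theta$, use a fixed point instead.

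Choose a private release $Y$ with
$$\mathbb E_{\hat\vartheta}Y=0,\qquad\mathbb E_{\hat\vartheta}[YG_{\hat\vartheta}]=\nabla v(\hat\vartheta),\qquad\mathbb E_{\hat\vartheta}Y^2\le\sigma_\alpha^2(\hat\vartheta)+1/n.$$
Episodes outside the support are first mapped to a fixed episode inside it. The remaining users send $Y$, and the analyst outputs the projection of $v(\hat\vartheta)+\bar Y$ onto $[0,H]$.

The function $\vartheta'\mapsto v(\hat\vartheta)+\mathbb E_{\vartheta'}Y-v(\vartheta')$ vanishes at $\hat\vartheta$, together with its gradient. Its second derivatives are locally bounded, because $|\mathbb E[Y\mid X]|\le e^{\alpha/2}\|Y\|_2$. On the good event, the conditional bias is therefore $O(n^{-0.6})$. By continuity, the conditional variance is at most $(\sigma_\alpha^2(\vartheta)+o(1))/n$. The bad event contributes $o(1/n)$. All these estimates are uniform on compact sets. ∎

### C.2 Proof of Theorem 3.5

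Lemma B.1 gives $\Gamma\le2p^2B^2$. Every influence function has oscillation at least $B$, and second moment at least $\mathbb E\psi^2=\mathbb EW$. So Lemma A.4 gives the lower bound on $\sigma_\alpha^2$.

For the upper bounds, apply the first case of Lemma B.2 with $x=p$. Since $3e^{-p}=d_m/(H+1)^2$, Lemma B.3 supplies an influence function with
$$(\operatorname{osc}\phi)^2\le C\big(p\|W\|_p+p^2J^2\big),\qquad\mathbb E\phi^2\le2\,\mathbb EW.$$
This bounds $B^2$, and Lemma A.4 then bounds $\sigma_\alpha^2$.

Finally, Lemma A.4 gives
$$\frac{B^2}{(e^\alpha-1)^2}\le\sigma_\alpha^2\le\frac{B^2}{4}\coth^2\frac\alpha2,$$
which proves the limit as $\alpha\to0$. Its last statement, applied to $\psi$, proves the limit as $\alpha\to\infty$. ∎

## D Proof for one-round protocols

### D.1 Upper bound in Theorem 3.6

All users send sketches. Build $\hat v_0$ and $\hat\psi$ from the first half. The function $\hat\psi$ is a sum over transitions, so $\hat\psi(X)=\langle u,\mathbf 1_X\rangle$ for a vector $u$ whose entries are at most $2\tau H$ in absolute value. Output $\hat v_0$ plus the inner product of $u$ with the mean of the other sketches, projected onto $[0,H]$.

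This inner product has mean $\mathbb E\hat\psi$. Since $\mathbb E\langle u,\zeta\rangle^2=|u|^2$, its variance is at most
$$\frac2n\cdot\frac{36H}{\alpha^2}\,|u|^2\le\frac{C\tau^2H^4S^2A}{n\alpha^2}.$$
The squared bias and the failure event contribute at most $\mathrm{Rem}$, by (5). ∎

### D.2 Lower bound in Theorem 3.6

**The instances.** Use the gate of Section 4 with a different gadget. Put
$$m=\lfloor(S-1)/2\rfloor,\qquad m'=\lfloor A/2\rfloor,\qquad T=\lfloor H/4\rfloor,\qquad h(y)=\tfrac12-y.$$
The instances are indexed by $|\theta|\le1/3$ and by signs $\xi_t(j)$ and $\xi_t'(j,i)$, where $t\le T+1$, $j\le m$ and $i\le m'$. Time is counted from entry into the gadget.

At time $t$, the state is $(j_t,\bar x_t)\in[m]\times\{\pm1\}$ and the action is $(i_t,\bar y_t)\in[m']\times\{\pm1\}$. Define the hidden signs
$$x_t=\bar x_t\,\xi_t(j_t),\qquad y_t=\bar y_t\,\xi_t'(j_t,i_t).$$
The labels $j_t$ and $i_t$ are always fresh and uniform, and $x_1$ is uniform. The logger draws $y_t$ independently with mean $1/2$. The target is uniform on these $2m'$ actions. Thus $\mathbb E_\mu h(y_t)=0$ and $\mathbb E_\pi h(y_t)=1/2$.

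For $t\le T$, the sign $x_{t+1}$ has conditional mean
$$(1-1/T)\,x_t+\theta\,h(y_t)/T .$$
Step $T+1$ produces a sign $z$ with conditional mean $\frac23x_{T+1}h(y_{T+1})$. The state then becomes $(1,z)$, freezes, and pays $(1+z)/2$ in each of the remaining $H_0=H-T-2\ge H/2$ steps.

Under $\mu$, the signs $x_t$ and $z$ have mean $0$. Under $\pi$, their means are at most $1/6$ in absolute value. Action ratios are at most $2$. So the weights are at most $\tau$, and the positive occupancies are at least $6/(8\tau mm')\ge d_m$. For every choice of $\xi$ and $\xi'$,
$$v^\pi=\frac{H_0}2\Big(1+\frac\theta6\big(1-(1-1/T)^T\big)\Big),\qquad\frac{dv^\pi}{d\theta}\ge\frac H{48}. \tag{10}$$

**Lemma D.1.** Let the entries of $\xi$ and $\xi'$ be independent and uniform. For every fixed function $f$ of the episode with $|f|\le1$, and every $\theta$,
$$\mathbb E_{\xi,\xi'}\Big(\frac{\partial}{\partial\theta}\,\mathbb E[f(X)\mid\xi,\xi']\Big)^2\le\frac C{\tau^2H^2S^2A}.$$

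*Proof.* The gate multiplies the derivative by $6/\tau$, so we may condition on entry. Let $\Lambda$ be the collection of labels. Expand $f$ in the observed signs:
$$f=\sum_{U,U',\epsilon}\hat f_\Lambda(U,U',\epsilon)\,\bar x_U\,\bar y_{U'}\,z^\epsilon .$$
Here $U,U'\subseteq[T+1]$ and $\epsilon\in\{0,1\}$, and a set as a subscript denotes a product. Parseval's identity gives $\sum\hat f_\Lambda^2\le1$.

The process $(x,y,z)$ is independent of $\Lambda$, $\xi$ and $\xi'$. Put $D(U,U',\epsilon)=\partial_\theta\mathbb E[x_Uy_{U'}z^\epsilon]$. The derivative of the mean of $f$ is
$$\sum_{U,U'}\mathbb E_\Lambda\Big[\sum_\epsilon D(U,U',\epsilon)\,\hat f_\Lambda(U,U',\epsilon)\prod_{t\in U}\xi_t(j_t)\prod_{t\in U'}\xi_t'(j_t,i_t)\Big].$$
Terms with different $(U,U')$ are orthogonal as functions of $(\xi,\xi')$. For fixed $(U,U')$, the product of signs ranges uniformly over $m^{|U\cup U'|}(m')^{|U'|}$ orthonormal characters as $\Lambda$ varies. By Cauchy–Schwarz and Parseval, the mean square of the derivative is at most
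$$2\max_{U,U',\epsilon}\frac{D(U,U',\epsilon)^2}{m^{|U\cup U'|}\,(m')^{|U'|}}. \tag{11}$$

By the product rule, $D$ is a sum over $t\le T$. In the $t$-th term, the transition probability of $x_{t+1}$ is replaced by its derivative $x_{t+1}h(y_t)/(2T)$. This term has absolute value at most $\mathbb E|h(y_t)|/T\le1/T$. It vanishes in two cases.

- If $t\notin U'$, then $y_t$ appears only in $h(y_t)$, which has mean zero.
- Suppose $U\cup U'=\{t\}$. If $\epsilon=0$, summing out the later variables leaves $\sum_{x_{t+1}}x_{t+1}=0$. If $\epsilon=1$, summing out $z$ gives the factor $h(y_{T+1})$. This has mean zero, and $y_{T+1}$ appears nowhere else.

Hence $D\ne0$ requires $U'\ne\emptyset$ and $r:=|U\cup U'|\ge2$, and then $|D|\le r/T$. Since $m\ge2$, expression (11) is at most
$$\max_{r\ge2}\frac{2r^2}{T^2m^r m'}\le\frac C{H^2S^2A}.\qquad\blacksquare$$

**Completing the proof.** Condition on the public coins of a one-round protocol. The messages are then independent, so their Fisher informations add. Write a user's probability of sending the message $o$ as
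$$q(o\mid x)=\beta_o\big(1+(e^\alpha-1)f_o(x)\big),\qquad\beta_o=\min_xq(o\mid x).$$
Then $0\le f_o\le1$ and $\sum_o\beta_o\le1$. The Fisher information of her message is at most
$$(e^\alpha-1)^2\sum_o\beta_o\big(\partial_\theta\mathbb E[f_o(X)\mid\xi,\xi']\big)^2.$$

Because there is only one round, $\beta_o$ and $f_o$ do not depend on $(\xi,\xi')$. Lemma D.1 therefore gives
$$\mathbb E_{\xi,\xi'}\,I_n(\theta)\le\frac{Cn\alpha^2}{\tau^2H^2S^2A}.$$
Apply Lemma A.2 with $\delta=1/3$ for each $(\xi,\xi')$, using (10), and average with Jensen's inequality. The worst-case MSE is at least
$$\frac{cH^2}{1+n\alpha^2/(\tau^2H^2S^2A)},$$
which is the claimed bound. ∎
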